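# Secant Updates Can Make the Celis-Dennis-Tapia Trust Region Algorithm Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's convergence theory for the Celis-Dennis-Tapia algorithm assumes bounded Hessian approximations and leaves the use of secant updates open. We show that the secant equation, formed with the algorithm's own multiplier, cannot replace that assumption. On one smooth problem with two variables and a regular constraint, every secant update that keeps the reduced Hessian positive definite cycles among infeasible points, from an open set of starting data. For BFGS, DFP and each update between them, failure occurs on a set of problems that is open in the $C^2$ topology. In both examples every step is a full SQP step whose actual reduction exceeds the predicted one. The examples survive any lower bound on the penalty parameter that is linear in the multiplier norm. In contrast, under the remaining standard assumptions, any superlinear lower bound forces the constraint violation to zero, provided the Hessian approximations are bounded below.

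**Key words.** Trust region, equality constraints, secant update, BFGS, augmented Lagrangian, counterexample.

**Abbreviated title.** Cycling with secant updates.

**AMS subject classification.** 65K05, 90C53, 90C55

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{EQ}$$

with smooth $f:R^n\to R$ and $h:R^n\to R^m$. Its Lagrangian and augmented Lagrangian are

$$l(x,\lambda)=f(x)+\lambda^Th(x),\qquad \Phi(x,\lambda;r)=l(x,\lambda)+r\|h(x)\|^2 .$$

A point $x$ is stationary if $h(x)=0$ and $\nabla_xl(x,\lambda)=0$ for some $\lambda$.

Celis, Dennis and Tapia (1985) proposed a trust-region form of successive quadratic programming (SQP) for (EQ). El-Alem (1989) analyzed a variant that measures progress by $\Phi$. A distinctive feature of this variant is its multiplier. Powell and Yuan (1991) compute a least-squares multiplier at every trial point. El-Alem saves that factorization by taking the multiplier from the quadratic model, so his multiplier depends on the Hessian approximation $B_k$.

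His theory assumes that $\{B_k\}$ is bounded. He observes that, for secant updates, such a bound usually has to come out of the convergence proof. He lists their use as an open question and points to the updates of Tapia (1988).

There is reason to hope that the bound can be dropped. Without constraints, trust-region methods tolerate linear growth of $\|B_k\|$, which is enough for several secant updates [see Powell (1984-a), and Leconte and Orban (2023) for complexity with unbounded matrices]. With constraints, boundedness is a customary hypothesis, from Byrd, Schnabel and Shultz (1987) and Dennis, El-Alem and Maciel (1997) to Fang, Na, Mahoney and Kolar (2024).

We show that for El-Alem's algorithm the bound cannot be dropped. A large $B_k$ produces a large multiplier, and the secant equation returns that multiplier to $B_{k+1}$. The same multiplier enters the merit function, where its growth is mistaken for progress.

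The closest precedent is Chamberlain (1979), who gave two examples in which line-search variable metric methods for constrained problems cycle between two points. For unconstrained line-search methods, counterexamples were given for BFGS by Powell (1984-b), Dai (2013), Mascarenhas (2014) and Diao (2026), for DFP by Liu, Wang, Wen, Zhang and Yuan (2026), and for nonsmooth functions by Xie (2026). From this literature we borrow the technique of prescribing a self-similar orbit and then interpolating a function.

Our results differ in that they defeat a trust-region test with a nondecreasing penalty parameter, for all acceptance thresholds. One example serves all secant updates with positive definite reduced Hessians. The other is an attractor that persists when the problem is perturbed. We also determine which power of the multiplier the penalty parameter must dominate to exclude such behavior.

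Sections 2 and 3 give the algorithm and the assumptions, and Section 4 states the results. Sections 5 and 6 contain lemmas on the merit function and the secant matrices. The theorems are proved in Section 7, and Section 8 discusses their scope.

**Notation:** Norms are Euclidean. The columns of $\nabla h$ are the constraint gradients. We write $f_k$ for $f(x_k)$, and similarly for other functions.

## 2. Description of The Algorithm

The following constants are arbitrary but fixed throughout:

$$0<\alpha_1\le\alpha_2<1<\alpha_3,\quad 0<\eta_1<\eta_2<1,\quad 0<\tau\le1,\quad \rho,\Delta_0,\Delta_*>0 .$$

We put $r_{-1}=1$ and $\underline\Delta=\min[\Delta_0,\Delta_*]$. The *starting data* are $(x_0,\lambda_0,B_0)$, with $B_0$ symmetric. We let the algorithm stop only at a stationary point.

**SCHEME 2.1 The Trial Step**

Let $M_k(s)=\nabla_xl(x_k,\lambda_k)^Ts+\frac12s^TB_ks$. If

$$\text{minimize } M_k(s)\quad\text{subject to } h_k+\nabla h_k^Ts=0 \tag{QP}$$

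has a solution of norm at most $\Delta_k$, take it as $s_k$. Otherwise let $s_k$ minimize $M_k$ subject to $\|s\|\le\Delta_k$ and

$$\|h_k+\nabla h_k^Ts\|\le(1-\tau)\|h_k\|+\tau\|h_k+\nabla h_k^Ts_k^{cp}\| .$$

Here $s_k^{cp}$ minimizes $\|h_k+\nabla h_k^Ts\|$ along $-\nabla h_kh_k$ within the trust region. In either case the trial multiplier is

$$\hat\lambda_k=-(\nabla h_k^T\nabla h_k)^{-1}\nabla h_k^T(\nabla f_k+B_ks_k).$$

To assess the step, define

$$v_k=\|h_k\|^2-\|h_k+\nabla h_k^Ts_k\|^2,\qquad N_k=M_k(s_k)+(\hat\lambda_k-\lambda_k)^T(h_k+\nabla h_k^Ts_k),$$

$$Pred_k=r_kv_k-N_k,\qquad Ared_k=\Phi(x_k,\lambda_k;r_k)-\Phi(x_k+s_k,\hat\lambda_k;r_k).$$

**SCHEME 2.2 The Penalty Parameter**

If $r_{k-1}v_k\ge2N_k$, put $r_k=r_{k-1}$. Otherwise put $r_k=2N_k/v_k+\rho$.

**SCHEME 2.3 Acceptance and the Radius**

If $Ared_k<\eta_1Pred_k$, keep $x_k,\lambda_k,B_k$ and choose $\Delta_{k+1}\in[\alpha_1\|s_k\|,\alpha_2\|s_k\|]$. Otherwise put $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\hat\lambda_k$, update $B_k$, and put

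$$\Delta_{k+1}=\begin{cases}\min[\Delta_k,\alpha_3\|s_k\|]&\text{if } Ared_k<\eta_2Pred_k,\\ \min[\Delta_*,\max(\Delta_k,\alpha_3\|s_k\|)]&\text{otherwise.}\end{cases}$$

A *secant update* is any choice of a symmetric $B_{k+1}$, possibly depending on the whole history, such that

$$B_{k+1}s_k=y_k:=\nabla_xl(x_{k+1},\lambda_{k+1})-\nabla_xl(x_k,\lambda_{k+1}). \tag{2.1}$$

The convex Broyden class consists of the updates $B_{k+1}=U(B_k,s_k,y_k)$, where $\phi\in[0,1]$ is fixed and

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}+\phi\,s^TBs\Big(\frac y{y^Ts}-\frac{Bs}{s^TBs}\Big)\Big(\frac y{y^Ts}-\frac{Bs}{s^TBs}\Big)^T. \tag{2.2}$$

BFGS is $\phi=0$ and DFP is $\phi=1$.

Our examples allow other penalty rules too. Given $\Gamma\ge2$ and $\Lambda\ge0$, a *$(\Gamma,\Lambda)$-rule* is one that, whenever $v_k>0$, gives $Pred_k>0$ and

$$0<r_k\le\max\big[\,r_{k-1},\ \Gamma N_k/v_k+\rho,\ \Lambda(1+\|\hat\lambda_k\|)\,\big]. \tag{2.3}$$

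Scheme 2.2 is a $(2,0)$-rule. Multiplying $r$ by ten until its test holds is a $(20,0)$-rule.

## 3. The Standard Assumptions

El-Alem's hypotheses are the following.

1) All iterates and trial points lie in a convex set $\Omega$.

2) $f$ and $h$ are of class $C^2$ on $\Omega$.

3) The constraint gradients are linearly independent throughout $\Omega$.

4) The functions $f$ and $h$, their first two derivatives, and $(\nabla h^T\nabla h)^{-1}$ are bounded on $\Omega$.

5) $\sup_k\|B_k\|<\infty$.

Under 1–5, his Lemma 8.1 gives $h_k\to0$ on a run that does not terminate, and his main theorem rests on that lemma. We keep 1–4 and remove 5.

## 4. The Nonconvergence Theory

In our examples $n=2$ and $m=1$. We say that a run *cycles undetected* if assumptions 1–4 hold and:

(a) At every iteration (QP) has a unique solution, it lies inside the trust region, and $Ared_k>Pred_k>0$.

(b) At every iteration $y_k^Ts_k>\frac12s_k^TB_ks_k>0$.

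(c) The iterates converge to a finite cycle, $\inf_k|h_k|>0$, and $|\lambda_k|$ and $\|B_k\|$ grow at least geometrically.

By (a), no choice of $\eta_1$ or $\eta_2$ rejects a step. By (b), the damping of Powell (1978), which acts when $y^Ts<0.2\,s^TBs$, is never invoked. By (c), no sufficiently small stopping tolerance is met.

**Theorem 4.1**

Let $\Gamma\ge2$ and $\Lambda\ge0$. There is an $h\in C^\infty(R^2)$ with nowhere vanishing gradient and with the following properties.

(i) The problem of minimizing $t^2$ subject to $h(t,u)=0$ has exactly one stationary point. It is a global minimizer and satisfies the second-order sufficient conditions.

(ii) There is a nonempty open set of starting data from which the algorithm cycles undetected, for every $(\Gamma,\Lambda)$-rule and every secant update that keeps $B_k$ positive definite on the null space of $\nabla h_k^T$.

In this example the constraint gradients on the cycle are parallel. The next theorem shows that failure needs no such coincidence.

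**Theorem 4.2**

Let $\phi\in[0,1]$ and $\Lambda\ge0$. There are a closed disk $\Omega$ and a function $h^\circ\in C^\infty(R^2)$, with nowhere vanishing gradient and with zeros in $\Omega$, for which the following holds.

For every $f^\circ\in C^2(\Omega)$ there are a neighborhood of $(f^\circ,h^\circ)$ in $C^2(\Omega)\times C^2(\Omega)$ and a nonempty open set of starting data on which the algorithm, with the update (2.2) and any $(2,\Lambda)$-rule, cycles undetected. The limit cycle has twelve points. The matrices $B_k$ are positive definite, and their condition numbers are bounded.

In particular, there are examples with $f=\|x\|^2$ and a polynomial constraint.

In both theorems the starting data may have $\lambda_0=0$ and $B_0=bI$ with $b$ large. Under Scheme 2.2, replacing $(f,h,\lambda,B)$ by $(f/b,h/\sqrt b,\lambda/\sqrt b,B/b)$ does not change the iterates. Hence failure also occurs from $\lambda_0=0$, $B_0=I$ on a rescaled problem.

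The last theorem shows that the linear term in (2.3) is the limit for examples with positive definite matrices.

**Theorem 4.3**

Let $n$ and $m$ be arbitrary, and let assumptions 1–4 hold. Suppose that the eigenvalues of the matrices $B_k$ are bounded below. Let $F:[0,\infty)\to[0,\infty)$ satisfy $F(t)/t\to\infty$ as $t\to\infty$. After Scheme 2.2, replace $r_k$ by $\max[r_k,F(\|\hat\lambda_k\|)]$. Then either the algorithm stops at a stationary point or $h_k\to0$.

**Corollary 4.4**

Use Powell's damped BFGS update with $B_0$ positive definite. After Scheme 2.2, replace $r_k$ by $\max[r_k,\Lambda\|\hat\lambda_k\|^\alpha]$, where $\Lambda,\alpha>0$. Then $h_k\to0$ on every infinite run satisfying assumptions 1–4 if and only if $\alpha>1$.

## 5. The Decrease in The Merit Function

We first identify a pattern of constraint values and multipliers that the merit function accepts. The violation falls for $p-1$ steps. It then returns to its former size with the opposite sign, and the term $\lambda h$ pays for the return.

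Fix an integer $p\ge2$ and numbers $0<q<\frac12$, $1<c<2$, $Q>1$ and $\kappa>0$. Put $R=\Gamma(\frac12+c^{p-1}/Q)$ and assume

$$Rq^2<\tfrac12-q,\qquad R<c^{p-1}(1+\tfrac12q^{p-1}),\qquad \Lambda\kappa c^{p-1}<R. \tag{5.1}$$

For $k=ip+j$ with $0\le j<p$, define

$$\bar h_k=(-1)^i\kappa q^j,\qquad \bar\lambda_{k+1}=(-Q)^ic^j . \tag{5.2}$$

**Lemma 5.1**

Let $m=1$ and let (5.1) hold. There is a $\delta>0$ with the following property. Suppose that, for every $k$, the step $s_k=x_{k+1}-x_k$ is the unique solution of (QP), that $\lambda_{k+1}=\hat\lambda_k$, and that $\|s_k\|<\underline\Delta$. Suppose also that $|\lambda_0|\le1$, $\lambda_1\ge1/\delta$, and, for all $k\ge0$,

$$|h_k-\bar h_k|\le\delta,\qquad \Big|\frac{\lambda_{k+2}}{\lambda_{k+1}}-\frac{\bar\lambda_{k+2}}{\bar\lambda_{k+1}}\Big|\le\delta,\qquad |f_{k+1}-f_k|+|\nabla f_k^Ts_k|\le\delta\lambda_1 .$$

Then the algorithm, with the same matrices and any $(\Gamma,\Lambda)$-rule, generates this sequence and satisfies (a). Moreover, $|\lambda_k|$ grows geometrically.

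**Proof**

The optimality conditions of (QP) give $s_k^TB_ks_k=\lambda_{k+1}h_k-\nabla f_k^Ts_k$. Hence $v_k=h_k^2$ and

$$N_k=(\tfrac12\lambda_{k+1}-\lambda_k)h_k+\tfrac12\nabla f_k^Ts_k, \tag{5.3}$$

$$Ared_k-Pred_k=\lambda_{k+1}(\tfrac12h_k-h_{k+1})-r_kh_{k+1}^2+f_k-f_{k+1}+\tfrac12\nabla f_k^Ts_k. \tag{5.4}$$

Let $o(1)$ denote terms that tend to zero with $\delta$, uniformly in $k$. Put $\ell_i=|\lambda_{ip+1}|$. For $k=ip+j$,

$$\lambda_{k+1}=(-1)^i\ell_i(c^j+o(1)),\qquad \ell_{i+1}=\ell_i(Q+o(1)).$$

So, for small $\delta$, the numbers $\ell_i$ increase geometrically from $\ell_0\ge1/\delta$.

By (5.3),

$$\frac{N_k}{\kappa\ell_i}=q^jc^{j-1}\Big(\frac c2-1\Big)+o(1)<0\quad(j\ge1),\qquad \frac{N_k}{\kappa\ell_i}\le\frac12+\frac{c^{p-1}}Q+o(1)\quad(j=0).$$

With the third inequality in (5.1), this bounds the last two entries in (2.3) by $\ell_i(R/\kappa+o(1))$. Since $\ell_i$ increases and $r_{-1}=1$, the same bound holds for $r_k$. Now (5.4) gives

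$$\frac{Ared_k-Pred_k}{\kappa\ell_i}\ge\begin{cases}(cq)^j(\frac12-q)-Rq^{2j+2}+o(1),&j\le p-2,\\ c^{p-1}(1+\frac12q^{p-1})-R+o(1),&j=p-1.\end{cases}$$

Both expressions are positive for small $\delta$, by (5.1) and $cq\ge q^2$.

Thus, if $\Delta_k\ge\underline\Delta$, the algorithm tries $s_k$, accepts it, and sets $\Delta_{k+1}\ge\underline\Delta$. Induction completes the proof. ■

## 6. The Behavior of The Secant Matrices

This section constructs a stable, growing orbit for the update (2.2) in $R^2$. That update commutes with linear changes of variables, and

$$U(B,\xi s,\xi y)=U(B,s,y)\quad(\xi\ne0),\qquad U(\xi B,s,\xi y)=\xi U(B,s,y)\quad(\xi>0). \tag{6.1}$$

Let $B_k$ be positive definite. Write $a_k$ for the constraint gradient, and put

$$\beta_k=(a_k^TB_k^{-1}a_k)^{-1},\qquad d_k=\beta_kB_k^{-1}a_k .$$

If $f=0$, a full SQP step has $s_k=-h_kd_k$ and $\lambda_{k+1}=\beta_kh_k$. When $h_k\ne0$, (6.1) therefore gives

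$$B_{k+1}=U\big(B_k,\ d_k,\ \beta_k(a_k-a_{k+1})\big). \tag{6.2}$$

This recurrence involves the gradients of $h$ but not its values.

If $a_k$ and $a_{k+1}$ are independent, the identity

$$[a_k\ a_{k+1}]^TB_k^{-1}[a_k\ a_{k+1}]=\frac1{\beta_k}\begin{pmatrix}1&\omega_k\\ \omega_k&\omega_k^2+V_k\end{pmatrix} \tag{6.3}$$

defines smooth coordinates $\beta_k>0$, $\omega_k\in R$, $V_k>0$ for $B_k$. The pair $(\omega_k,V_k)$ determines $B_k$ up to a positive factor.

**Lemma 6.1**

Suppose that $\omega_k<1$ and $a_{k+2}=A_ka_{k+1}-\nu_ka_k$ with $\nu_k\neq0$. Put

$$\sigma_k=1-\omega_k,\quad C_k=1+\frac{\phi V_k}{\sigma_k^2},\quad z_k=\frac{V_k}{C_k\sigma_k},\quad E_k=\omega_k^2+z_k,\quad \psi_k=\frac{\omega_k+z_k}{E_k}.$$

Then the curvature ratio $y^Ts/s^TBs$ in (6.2) equals $\sigma_k$, the matrix $B_{k+1}$ is positive definite, $a_k^Td_{k+1}=\psi_k$, and

$$\beta_{k+1}=\frac{\beta_k\sigma_k}{E_k},\qquad \omega_{k+1}=A_k-\nu_k\psi_k,\qquad V_{k+1}=\frac{\nu_k^2z_k\sigma_k^2}{E_k^2}. \tag{6.4}$$

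**Proof**

Drop the index $k$ on scalars. By scaling and a change of variables, we may take $\beta=1$, $B_k=I$, $a_k=d_k=(1,0)^T$ and $a_{k+1}=(\omega,-\sqrt V)^T$. Then $y=(\sigma,\sqrt V)^T$, and

$$B_{k+1}=\begin{pmatrix}\sigma&\sqrt V\\ \sqrt V&C+V/\sigma\end{pmatrix},\qquad \det B_{k+1}=\sigma C>0 .$$

Inverting and using $\omega+\sigma=1$, we find

$$[a_k\ a_{k+1}]^TB_{k+1}^{-1}[a_k\ a_{k+1}]=\frac1\sigma\begin{pmatrix}1+z&\omega+z\\ \omega+z&\omega^2+z\end{pmatrix}.$$

This gives $\beta_{k+1}$ and $a_k^Td_{k+1}$, and hence $\omega_{k+1}=a_{k+2}^Td_{k+1}$. The determinant of this matrix is $z$. Passing to the basis $a_{k+1},a_{k+2}$ multiplies it by $\nu^2$, so $V_{k+1}/\beta_{k+1}^2=\nu^2z$. ■

**Lemma 6.2**

For each $\phi\in[0,1]$ there are vectors $a_k$, a matrix $L$ with $\det L=1$ and $\operatorname{tr}L=-1$, and numbers $Q\ge5$, $0<w<1/100$ and $|\psi|<1$, such that (6.2) with $B_0=I$ gives

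$$a_{k+2}=La_k,\qquad B_{k+2}=QLB_kL^T,\qquad \beta_{k+2}=Q\beta_k,\qquad \beta_1=\beta_0/w .$$

The pair $(\sigma_k,\psi_k)$ equals $(1,1)$ for even $k$ and $(25,\psi)$ for odd $k$.

**Proof**

For a parameter $z\in[0,6]$, put

$$E=576+z,\qquad \psi=(z-24)/E,\qquad C_1=(1-\phi z/25)^{-1}.$$

The equation $w^2/(1-\phi w)=25/(C_1E^2)$ has a unique root in $(0,5/576]$, and this root is continuous in $z$. Put

$$C_0=(1-\phi w)^{-1},\qquad Q=\frac{25}{wE}=5\sqrt{C_0C_1},\qquad \nu=\sqrt{25C_1zw}.$$

Since $1\le C_0<1.01$ and $1\le C_1\le25/19$, we have $5\le Q<6$. The definitions also give

$$\nu^2=\frac{625C_1z}{QE},\qquad 1+24\psi=\frac{25z}E=\frac{\nu^2C_0}Q. \tag{6.5}$$

The continuous function $\psi-\nu(1+C_0/Q)$ equals $-1/24$ at $z=0$. At $z=6$ it is less than $-1$, because there $\psi<0$ and $\nu^2>625/582$. Fix $z\in(0,6)$ at which it equals $-1$. Then $0<\nu<1$.

Put $V_0=C_0w$, $a_0=(1,0)^T$ and $a_1=(0,\sqrt{V_0})^T$. Define $a_{k+2}=A_ka_{k+1}-\nu_ka_k$ with

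$$(A_k,\nu_k)=(\nu-24,\ \nu)\quad(k\text{ even}),\qquad (A_k,\nu_k)=(\psi/\nu,\ 1/\nu)\quad(k\text{ odd}).$$

The coordinates $(\beta,\omega,V)$ of $B_0=I$ are $(1,0,V_0)$. Two applications of Lemma 6.1, in which $z_0=E_0=w$, $z_1=z$ and $E_1=E$, give

$$(1,\,0,\,C_0w)\ \longmapsto\ (1/w,\,-24,\,25C_1z)\ \longmapsto\ (Q,\,0,\,C_0w).$$

So $(\omega_k,V_k)$ has period two, and $\beta_{k+2}=Q\beta_k$.

Define $L$ by $La_0=a_2$ and $La_1=a_3$. The coefficients have period two, so $a_{k+2}=La_k$ for all $k$. Then (6.3) gives $B_{k+2}=QLB_kL^T$. Finally, $\det L=\nu_0\nu_1=1$ and, by (6.5),

$$\operatorname{tr}L=A_0A_1-\nu-\frac1\nu=\psi-\nu-\frac{1+24\psi}\nu=\psi-\nu\Big(1+\frac{C_0}Q\Big)=-1 .\qquad ■$$

**Lemma 6.3**

Keep the vectors $a_k$ of Lemma 6.2 fixed. Let $M$ be the derivative of the map $(\omega_0,\log V_0)\mapsto(\omega_2,\log V_2)$ at the fixed point constructed there. Then $M$ has spectral radius less than one.

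**Proof**

Put $\mu_k=z_k/E_k$. Differentiating the formulas of Lemma 6.1, and omitting the index $k$ on the right, gives

$$\begin{aligned} d\log z&=\frac{d\log V}C+\Big(\frac2C-1\Big)\frac{d\omega}\sigma,\\ d\omega_{k+1}&=-\frac\nu E\big[(2\sigma\mu-1)\,d\omega-\omega\sigma\mu\,d\log z\big],\\ d\log V_{k+1}&=-\Big(\frac2\sigma+\frac{4\omega}E\Big)d\omega+(1-2\mu)\,d\log z .\end{aligned}$$

Since $\omega^2/E=1-\mu$, we have

$$(2\sigma\mu-1)(1-2\mu)-\omega\sigma\mu\Big(\frac2\sigma+\frac{4\omega}E\Big)=-1 .$$

So step $k$ has Jacobian determinant $\nu_k/(C_kE_k)$.

Now return to the notation of Lemma 6.2, with $\mu=z/E$ and $C=C_0C_1$. We obtain $\det M=1/(CwE)=1/Q$. The first step gives

$$d\omega_1=-\frac\nu w\,d\omega_0,\qquad d\log V_1=-\Big(1+\frac2{C_0}\Big)d\omega_0-\frac{d\log V_0}{C_0}.$$

Substituting this in the second step gives

$$\operatorname{tr}M=\frac CQ\Big[-1+50\mu+24\mu\Big(\frac2{C_1}-1\Big)\Big]+\frac{600\mu(1+2/C_0)}{\nu EC_1}-\frac{1-2\mu}C .$$

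Every term containing $\mu$ is positive, and $1\le C\le Q$. Hence

$$\operatorname{tr}M>-\frac CQ-\frac1C\ge-1-\frac1Q .$$

For an upper bound, $\mu<1/96$ makes the first and third summands negative. By (6.5), $25\mu<\nu$, so the second is less than $72/576$.

Thus $|\operatorname{tr}M|<1+\det M$ and $0<\det M<1$. These inequalities put both eigenvalues inside the unit circle. ■

## 7. Proofs of The Main Results

We need one interpolation lemma.

**Lemma 7.1**

Given finitely many distinct points of $R^2$ and a nonconstant affine function for each, there is an $h\in C^\infty(R^2)$ with nowhere vanishing gradient that agrees with each function near its point.

**Proof**

Choose coordinates $(t,u)$ in which the points have distinct abscissas $t_j$ and the affine functions are $P_j(t)+b_ju$ with $P_j'\ne0$. Take disjoint compact intervals $I_j$ with $t_j$ in their interiors. Choose smooth functions of $t$ as follows:

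- $P$ equals $P_j$ on $I_j$.
- $W\ge0$ vanishes exactly on $\bigcup I_j$.
- $W_j\ge0$ is supported in $I_j$ and equals one near $t_j$.

Put

$$h(t,u)=P(t)+u\Big(W(t)+\sum_jb_jW_j(t)\Big).$$

If $\partial_uh=0$, then $t$ lies in some $I_j$ and every summand in parentheses vanishes at $t$. Each summand has constant sign, so its derivative vanishes there too. Hence $\partial_th=P_j'\ne0$. ■

**Proof of Theorem 4.1**

*The problem.* Take $c=3/2$ and an even $p$ with $c^{p-1}>\Gamma$. For $\gamma>0$, put

$$\zeta=\frac{c\gamma}{1+\gamma},\qquad q=\gamma\zeta,\qquad Q=(1+\gamma)^{p-1}(1+\gamma^{1-p}).$$

Choose $\gamma$ so small that $\zeta\le\frac12$, $\Gamma q^2<\frac12-q$ and $Q\ge2c^{p-1}$. Then $R\le\Gamma$, so (5.1) holds for a small $\kappa>0$.

Take $A>2\kappa/\underline\Delta$. For $k=ip+j$ with $0\le j<p$, define the scalars

$$a_k=-A(-\gamma)^j,\qquad \bar t_k=\frac{(-1)^i\kappa}{A(1+\zeta)}\Big[\frac{1+\zeta^p}2-(-\zeta)^j\Big].$$

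Because $p$ is even, the formula for $\bar t_k$ remains valid for $j=p$. It follows that $\bar t_{k+1}=\bar t_k-\bar h_k/a_k$ for all $k$. The numbers $\bar t_1,\dots,\bar t_p$ are positive and distinct, and $\bar t_{k+p}=-\bar t_k$. So we have a cycle of $2p$ distinct nonzero numbers.

Use the construction in Lemma 7.1 with $P_k(t)=\bar h_k+a_k(t-\bar t_k)$ and with zero coefficients of $u$. Take the intervals so short that $0\notin I_k$ and $P_k\ne0$ on $I_k$. Then $h=P(t)+uW(t)$, and $W>0$ at every feasible point.

With $f=t^2$, stationarity therefore forces $\lambda=0$ and then $t=0$. This determines a single feasible point, which is a global minimizer. There the Hessian of the Lagrangian is $\operatorname{diag}(2,0)$, and nonzero tangent vectors have nonzero first component. This proves (i).

*The run.* Let $x_0=(t_0,u_0)$ with $t_0$ near $\bar t_0$, and let $|\lambda_0|<1$. Let the entries of $B_0$ satisfy $|B_{12}|<B_{22}$, with $b_0=B_{11}-B_{12}^2/B_{22}$ sufficiently large. These conditions define an open set. The vector $e=(1,-B_{12}/B_{22})^T$ satisfies $B_0e=(b_0,0)^T$.

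Consider full SQP steps. Suppose that $t_k\in I_k$ and $B_ke=(b_k,0)^T$. Then $\nabla h_k=(a_k,0)^T$, and the optimality conditions of (QP) hold with

$$s_k=-\frac{h_k}{a_k}\,e,\qquad \lambda_{k+1}=\frac{b_kh_k}{a_k^2}-\frac{2t_k}{a_k}.$$

This is the unique solution, since $B_k$ is positive definite on the null space. It gives $t_{k+1}=\bar t_{k+1}$.

The second component of $y_k$ is zero. So (2.1) forces $B_{k+1}e=(b_{k+1},0)^T$, where

$$b_{k+1}=2+\Big(1-\frac{a_{k+1}}{a_k}\Big)\Big(b_k-\frac{2t_ka_k}{h_k}\Big).$$

By induction, $x_k$, $\lambda_k$ and $b_k$ do not depend on which secant update is used. The iterates stay on the line through $x_0$ with direction $e$, and they are periodic from $k=1$ on. Also $\|s_k\|\le2\kappa/A<\underline\Delta$.

The factor $1-a_{k+1}/a_k$ is $1+\gamma$ for $j\le p-2$, and $1+\gamma^{1-p}$ for $j=p-1$. Hence $b_k$ increases geometrically when $b_0$ is large. In particular, $y_k^Ts_k/s_k^TB_ks_k=b_{k+1}/b_k>1$. Moreover, uniformly in $k$,

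$$\frac{\lambda_{k+2}}{\lambda_{k+1}}=\Big(1-\frac{a_{k+1}}{a_k}\Big)\frac{a_k^2}{a_{k+1}^2}\,\frac{\bar h_{k+1}}{\bar h_k}+O\big(b_0^{-1}+|t_0-\bar t_0|\big).$$

For $j\le p-2$ the main term is $(1+\gamma)q/\gamma^2=c$. The product of $p$ consecutive main terms is $-Q$. So the main terms are the ratios prescribed by (5.2).

The terms involving $f$ are bounded, while $\lambda_1\to\infty$ with $b_0$. Lemma 5.1 now applies and proves (ii). ■

For Scheme 2.2 and $\underline\Delta>8$, a four-point cycle suffices. The values $p=2$, $\gamma=\frac12$, $\kappa=8$, $A=2$ give $q=\frac14$, $Q=\frac92$ and $R=\frac53$, which satisfy (5.1). The data are:

| $\bar t_k$ | $-1$ | $3$ | $1$ | $-3$ |
|---|---|---|---|---|
| $h$ | $8$ | $2$ | $-8$ | $-2$ |
| $\partial_th$ | $-2$ | $1$ | $-2$ | $1$ |

The hypothesis on the reduced Hessian holds for the convex Broyden class, since $y_k^Ts_k>0$. If $B_0$ is diagonal, it also holds for every update whose correction has range in the span of $s_k,y_k,B_ks_k,\nabla h_k,\nabla h_{k+1}$, because only the $(1,1)$ entry then changes. This covers PSB, SR1 and the augmented-scale updates of Tapia (1988).

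**Proof of Theorem 4.2**

*The cycle.* Take the orbit of Lemma 6.2, and denote its matrices by $\bar B_k$. Let $p=2$, $\Gamma=2$, $c\in(\frac53,2)$ and $q=cw$. Then $R=1+2c/Q<c$ and $q<1/50$. So (5.1) holds when $\kappa$ is small.

Multiplying all the $a_k$ by a large constant leaves (6.2) unchanged and shortens the $d_k$. We may therefore assume that the steps $\bar s_k=-\bar h_kd_k$ are shorter than $\underline\Delta$. By Lemma 6.2, the numbers $\beta_k\bar h_k$ are a fixed positive multiple of the $\bar\lambda_{k+1}$ in (5.2).

Lemma 6.2 also gives $d_{k+2}=L^{-T}d_k$. Hence $\bar s_{k+2}=K\bar s_k$ with $K=-L^{-T}$. We have $L^3=I$, and $K$ has eigenvalues $e^{\pm i\pi/3}$. Put

$$\bar x_0=(K-I)^{-1}(\bar s_0+\bar s_1),\qquad \bar x_{k+1}=\bar x_k+\bar s_k .$$

Then $\bar x_{k+2}=K\bar x_k$. Thus $(\bar x_k,\bar h_k,a_k)$ has period twelve, and $\bar B_{k+12}=Q^6\bar B_k$.

The twelve points are distinct if the vectors $\bar x_0$, $\bar x_1$ and $\bar x_1-K^j\bar x_0$ $(0\le j\le5)$ are all nonzero. Each is an affine function of $q$. At $q=0$ we have $\bar x_1=K\bar x_0\ne0$, so only $\bar x_1-K\bar x_0=-\bar s_1$ vanishes, and that vector is nonzero for $q\ne0$. Only finitely many values of $c$ are therefore excluded, and we fix another.

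Lemma 7.1 provides $h^\circ$ equal to $\bar h_k+a_k^T(x-\bar x_k)$ near each $\bar x_k$. Let $\Omega$ be a closed disk with these points in its interior. The function $h^\circ$ changes sign on $\Omega$.

*The iteration at infinity.* Write $B=G/\xi$, where $\operatorname{tr}G=1$. Given $(f,h)$ and $x$, put

$$g=\nabla f(x),\qquad a=\nabla h(x),\qquad \beta=(a^TG^{-1}a)^{-1},\qquad d=\beta G^{-1}a .$$

The SQP step and the scaled multiplier $\chi=\xi\hat\lambda$ are

$$s=-h(x)d-\xi\,(G^{-1}-dd^T/\beta)\,g,\qquad \chi=\beta h(x)-\xi\,d^Tg .$$

By (6.1), a full step followed by the update is the map

$$T(x,G,\xi)=\Big(x+s,\ \frac{G'}{\operatorname{tr}G'},\ \frac\xi{\operatorname{tr}G'}\Big),$$

where

$$G'=U\big(G,\ s,\ \xi[\nabla f(x+s)-g]+\chi[\nabla h(x+s)-a]\big).$$

These formulas also make sense for $\xi$ zero or slightly negative. For $(f^\circ,h^\circ)$, they define a $C^1$ map near the points

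$$Z_k=(\bar x_k,\ \bar B_k/\operatorname{tr}\bar B_k,\ 0),$$

because no denominator vanishes there. We have $T(Z_k)=Z_{k+1}$ and $Z_{12}=Z_0$. A $C^2$-small change in $(f,h)$ produces a $C^1$-small change in $T$ near these points.

*Stability.* The set $\xi=0$ is invariant. On it, $G'$ is given by (6.2) and is locally independent of $x$. Hence $DT^{12}(Z_0)$ is block triangular, with three diagonal blocks.

- The block for $\xi$ is $\operatorname{tr}\bar B_0/\operatorname{tr}\bar B_{12}=Q^{-6}$.
- The block for $G$ is similar to $M^6$, with $M$ as in Lemma 6.3.
- The block for $x$ is $(I-d_{11}a_{11}^T)\cdots(I-d_0a_0^T)$.

Let $J$ be rotation through a right angle. Since $a_k^Td_k=1$, we have $I-d_ka_k^T=(Ja_k)(Jd_k)^T$. The last block therefore has rank at most one, and its trace is $\prod_{k=0}^{11}a_k^Td_{k+1}=\psi^6$. So all three blocks have spectral radius less than one.

Choose a norm in which $\|DT^{12}(Z_0)\|<1$. On any sufficiently small closed ball about $Z_0$, the derivative of $T^{12}$ has norm bounded below one, and $T^{12}$ maps the ball into its interior. Both properties persist for $(f,h)$ sufficiently near $(f^\circ,h^\circ)$. By the contraction principle, every orbit that starts in the ball converges to a cycle of period twelve.

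*Acceptance.* Take the starting data for which $(x_0,G_0,\xi_0)$ is interior to the ball, $\xi_0>0$ and $|\lambda_0|<1$. They form an open set, which contains $(\bar x_0,0,bI)$ for large $b$.

By shrinking the ball and then the neighborhood of $(f^\circ,h^\circ)$, we make $(x_k,G_k,\xi_k)$ as close as we wish to $Z_k$, uniformly in $k$. The quantities

$$h_k,\qquad s_k,\qquad \frac{y_k^Ts_k}{s_k^TB_ks_k},\qquad \frac{\lambda_{k+2}}{\lambda_{k+1}}=\frac{\chi_{k+1}}{\chi_k}\operatorname{tr}G_k'$$

are then uniformly close to $\bar h_k$, $\bar s_k$, $\sigma_k\in\{1,25\}$ and $\bar\lambda_{k+2}/\bar\lambda_{k+1}$, respectively. In addition, $\lambda_1=\chi_0/\xi_0$ is as large as we wish, while the terms involving $f$ stay bounded.

Lemma 5.1 gives (a) and the growth of $|\lambda_k|$. The growth of $B_k$ follows from $\operatorname{tr}B_k=\lambda_{k+1}/\chi_k$. Property (b), the rest of (c), and the bound on the condition numbers follow from closeness to the reference orbit. Assumptions 1–4 hold on $\Omega$ once the neighborhood is small enough that $\nabla h\ne0$ there. ■

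**Proof of Theorem 4.3**

Consider an infinite run, and let $S$ index its accepted steps. The sequence $r_k\ge1$ is nondecreasing, and $Pred_k\ge r_kv_k/2$. We use the Cauchy estimate

$$v_k\ge c_1\|h_k\|\min[\Delta_k,\|h_k\|], \tag{7.1}$$

with a constant $c_1>0$. It follows from inequality (6.1) of El-Alem (1989), whose proof does not involve $B_k$.

The definitions give

$$\begin{aligned}Ared_k-Pred_k={}&\tfrac12s_k^TB_ks_k-[f(x_k+s_k)-f_k-\nabla f_k^Ts_k]\\&-\hat\lambda_k^T[h(x_k+s_k)-h_k-\nabla h_k^Ts_k]\\&-r_k\big[\|h(x_k+s_k)\|^2-\|h_k+\nabla h_k^Ts_k\|^2\big].\end{aligned}$$

Each bracket is $O(\|s_k\|^2)$. The lower bound on $r_k$ implies $\|\hat\lambda_k\|=O(r_k)$. Since the matrices are bounded below, there is a $c_2>0$ such that

$$Ared_k\ge Pred_k-c_2r_k\|s_k\|^2,\qquad \|h(x_k+s_k)\|^2\le\|h_k\|^2-v_k+c_2\|s_k\|^2 .$$

Call a step *short* if $c_2\|s_k\|^2\le(1-\eta_2)v_k/2$. A short step satisfies $Ared_k\ge\eta_2Pred_k$ and

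$$\|h_{k+1}\|^2\le\|h_k\|^2-v_k/2 . \tag{7.2}$$

For every other step, (7.1) and $\Delta_k\ge\|s_k\|$ yield a constant $c_3\in(0,1]$ with

$$\|s_k\|\ge c_3\|h_k\|,\qquad v_k\ge c_1c_3\|h_k\|^2 . \tag{7.3}$$

In both cases $\Delta_{k+1}\ge\min[\Delta_k,\Delta_*,\alpha_1c_3\|h_k\|]$.

If $\liminf\|h_k\|>0$, the radii are therefore bounded away from zero. Each rejection reduces the radius by at least the factor $\alpha_2$, so $S$ is then infinite. By (7.1),

$$\liminf\|h_k\|>0\quad\text{implies}\quad\sum_{k\in S}v_k=\infty . \tag{7.4}$$

*Case 1: $r_k$ is bounded.* Then the multipliers are bounded, and so is the merit function along the run. Changes in $r$ raise it by a total of $\sum(r_k-r_{k-1})\|h_k\|^2<\infty$. Each accepted step lowers it by at least $\eta_1v_k/2$. Hence $\sum_Sv_k<\infty$.

Suppose that $\|h_k\|>2\delta>0$ infinitely often. For large $k\in S$ we have $v_k<c_1\delta^2$. If also $\|h_k\|\ge\delta$, then (7.1) gives $\|s_k\|\le v_k/(c_1\delta)$.

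Start at a sufficiently late index with $\|h_k\|>2\delta$. The total length of the steps accepted before $\|h\|$ first falls below $\delta$ is then arbitrarily small. Since $h$ is Lipschitz on $\Omega$, it never falls below $\delta$. This contradicts (7.4).

*Case 2: $r_k\to\infty$.* Each of $\lambda_k$ and $\lambda_{k+1}$ equals $\lambda_0$ or some $\hat\lambda_j$ with $F(\|\hat\lambda_j\|)\le r_k$. So both are $o(r_k)$, and

$$e_k:=|l(x_k,\lambda_k)-l(x_{k+1},\lambda_{k+1})|/r_k\to0 .$$

For $k\in S$, the acceptance test gives

$$\|h_{k+1}\|^2\le\|h_k\|^2-\eta_1v_k/2+e_k . \tag{7.5}$$

Fix $\delta>0$, and consider indices so large that $e_k\le\delta^2\min[1,\eta_1c_1c_3/4]$. If $k\in S$ and $\|h_k\|\ge\delta$, then

$$\|h_{k+1}\|^2\le\|h_k\|^2-\eta_1v_k/4 .$$

This follows from (7.2) for a short step, and from (7.3) and (7.5) otherwise. By (7.4), we must have $\|h_k\|<\delta$ infinitely often.

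From such an index, (7.5) gives $\|h_{k+1}\|\le\sqrt2\,\delta$. The violation does not increase while it is at least $\delta$. Thus $\limsup\|h_k\|\le\sqrt2\,\delta$ for every $\delta>0$. ■

**Proof of Corollary 4.4**

Damped BFGS matrices are positive definite, so Theorem 4.3 applies when $\alpha>1$. When $\alpha\le1$, the modified scheme is a $(2,\Lambda)$-rule. Theorem 4.2 with $\phi=0$ then gives a run with $\inf|h_k|>0$, and by (b) damping does not alter that run. ■

## 8. Concluding Remarks

Assumption 5 cannot be obtained as a by-product of a convergence analysis for the secant updates considered here, and without it even feasibility is lost. For the convex Broyden class, restricting attention to generic problems and almost all starting data does not help. Neither does damping, nor restarting when the condition number exceeds a sufficiently large threshold.

The examples also apply to a line search. By (5.3), the derivative of $\Phi(\cdot,\cdot\,;r_k)$ along $(s_k,\lambda_{k+1}-\lambda_k)$ is $-2Pred_k$. With the same penalty rules, every unit step in our runs therefore passes an Armijo test on $\Phi$ with any constant up to $\frac12$.

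The examples do rely on using the algorithm's multiplier in $y_k$, and on the absence of an absolute cap on $B_k$ or $\lambda_k$. Theorem 4.3 restores feasibility without such a cap, but it makes no assertion about optimality. We leave open which secant updates give stationary limit points under a superlinear lower bound on the penalty parameter.
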